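# Approximating Semidefinite Programs in Time $\tilde O\big((m+n)/\epsilon^2+n^2/\epsilon\big)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber and Hazan showed that a trace-bounded semidefinite program with $m$ constraints, each an $n\times n$ matrix of Frobenius norm at most one, can be $\epsilon$-approximated in time $\tilde O(m/\epsilon^2+n^2/\epsilon^5)$. We solve the same problem in time $\tilde O((m+n)/\epsilon^2+n^2/\epsilon)$. A lower bound shows that this is optimal up to poly-logarithmic factors whenever $m,n\ge1/\epsilon$, and that otherwise a constant fraction of the input must be read. In particular, the term $n^2/\epsilon^2$, previously stated as a lower bound for this problem, can be avoided.

## 1 Introduction

Many tasks in combinatorial optimization and machine learning reduce to semidefinite programming (SDP). An instance with $m$ constraints of dimension $n$ has $mn^2$ entries, so even one pass over it may be too expensive. When an approximate solution is enough, it is natural to ask how many entries must be read, and whether the remaining computation can be as cheap as reading them.

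Garber and Hazan [1] gave the first sublinear answer. For constraints of Frobenius norm at most one and solutions of trace at most one, their main theorem gives an $\epsilon$-additive approximation with probability $1/2$, in time $\tilde O(m/\epsilon^2+n^2/\epsilon^5)$. They also state a lower bound of $\Omega((m+n^2)/\epsilon^2)$.

Under the same assumptions we obtain running time
$$\tilde O\left(\frac{m+n}{\epsilon^2}+\frac{n^2}{\epsilon}\right).$$
The output is an explicit positive semidefinite matrix of rank $\tilde O(1/\epsilon)$. We also show that $\Omega(\min\{mn^2,\ m/\epsilon^2+n^2/\epsilon\})$ entries must be read. Up to poly-logarithmic factors, this determines the number of reads for all $m,n,\epsilon$, and the running time throughout the range in which sublinear time is possible.

Our upper bound is below the lower bound stated in [1, Theorem 3.3]. For $m=n=\epsilon^{-2}$ the two are $\tilde O(\epsilon^{-5})$ and $\Omega(\epsilon^{-6})$, so that statement does not hold for the trace-bounded problem. The proof of the $n^2/\epsilon^2$ bound in [2, Lemma 5.2] concerns solutions of bounded *Frobenius* norm. Its feasible point has trace $\Theta(1/\epsilon)$, and it does not conflict with our result.

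### 1.1 Related Work

The algorithm of [1] builds on the primal-dual framework of Clarkson, Hazan and Woodruff [3]. Garber and Hazan later obtained time $\tilde O(m/\epsilon^2+n^2/\epsilon^{2.5})$ for the Frobenius-bounded variant [2]. On dense input, the term $n^2/\epsilon^{2.5}$ also appears in their trace-bounded solver [4], whose eigenvector step is accelerated in some regimes in [5]. It appears as well for the rank-one sketch of Carmon, Duchi, Sidford and Tian [6], and for the recent solver of Brandão, Dalzell, Gilyén and Vasconcelos [7]. The last two need only a spectral norm bound, a setting we do not treat. To our knowledge, no published bound for our problem goes below $n^2/\epsilon^2$. Quantum-inspired solvers [8] assume a sampling data structure built from the whole input.

We use several known ideas. Sketched exponentials in a method with $\tilde O(1/\epsilon)$ iterations appear in [9], and sampling adapted to the current iterate appears in [10]. We pair an optimistic player [11] with a player who moves second, as in [12]. That such dynamics have bounded total squared movement was observed in [13]. Our sampler combines low-rank variance reduction as in Hutch++ [14], the binary tree of differences of [15], lazy inverse maintenance as in [16], and the reduction from exponentials to inverses of [17]. Our rounding step adapts the self-balancing walk of Alweiss, Liu and Sawhney [18].

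## 2 Preliminaries

We write $\|A\|$, $\|A\|_2$ and $\|A\|_*$ for the Frobenius, spectral and trace norms, and $A\circ X=\sum_{j,l}A(j,l)X(j,l)$. Squares of vectors are taken entrywise, and $\mathrm{clip}(z,V)=\min\{V,\max\{-V,z\}\}$. The notation $\tilde O$ hides powers of $\log(mn/\epsilon)$.

Let $\mathcal K=\{X\succeq0:\mathrm{Tr}X\le1\}$. Given $\epsilon\in(0,1)$ and $A_1,\dots,A_m\in\mathbb R^{n\times n}$ with $\|A_i\|\le1$, let
$$\sigma=\max_{X\in\mathcal K}\min_{i\in[m]}A_i\circ X.\tag{1}$$
An *$\epsilon$-approximation* is a matrix $X\in\mathcal K$ with $A_i\circ X\ge\sigma-\epsilon$ for all $i$. Since $0\in\mathcal K$, we have $\sigma\ge0$.

Replacing $A_i$ by $(A_i+A_i^\top)/2$, we assume the constraints are symmetric. We also append a zero row and column to each of them, so that (1) has an optimal solution $X^*$ of trace exactly one. The extra row and column are deleted from the output.

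Reading an entry, real arithmetic (including roots and exponentials), and drawing a uniform or Gaussian variable take unit time. We use the fact that $r\times r$ matrices can be multiplied in time $O(r^{5/2})$ [19]. The same bound then holds for inversion and for finding a maximal independent set of columns [20].

**Parameters.** For a sufficiently large absolute constant $c$, let
$$\Lambda=\lceil c\log(2mn/\epsilon)\rceil,\quad T=\lceil\Lambda^5/\epsilon\rceil,\quad\eta=1/\Lambda,\quad B=\Lambda^2,\quad\Gamma=700\Lambda^3,\quad\kappa=(\Gamma\Lambda)^{-2}.$$
Constants in $O(\cdot)$ do not depend on $c$. A probability is *negligible* if it is at most $(mnT)^{O(1)}e^{-\Lambda}$. For large $c$, every negligible probability below is less than $(mnT)^{-10}$.

## 3 Algorithm for General SDP

The algorithm plays $T=\tilde O(1/\epsilon)$ rounds of a game. The dual player chooses a distribution $p_t$ over the constraints by multiplicative weights, counting its latest observation twice (line 3). The primal player adds an estimate of $\eta\sum_ip_t(i)A_i$ to a running sum $Y_t$, and responds with
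$$X_t=e^{Y_t}/\mathrm{Tr}\,e^{Y_t}.$$

The saving in reads comes from line 4. Each entry of the estimate uses its own independent sample of constraints, of size about $1+T(X_{t-1}(j,j)+X_{t-1}(l,l))$. Independence makes the second moment of the noise a diagonal matrix. Its effect on the regret therefore depends only on the diagonal of $X_{t-1}$, which sums to one.

We cannot afford to compute $X_t$, so we sample from it. The sampler is accurate when the iterates move slowly, as measured by
$$S_t=X_t^{1/2},\qquad\delta_t=\|S_t-S_{t-1}\|,\qquad H_t=\sum_{s\le t}\delta_s^2.$$
Call $Y_t$ *regular* if
$$\|Y_t-Y_{t-1}\|\le1\quad\text{and}\quad|\lambda_{\max}(Y_t)-\eta\sigma t|\le B.$$
The analysis will show that the game keeps $H_T$ poly-logarithmic and every $Y_t$ regular. The next lemma is proved in Section 5.

**Lemma 3.1.** *There is a data structure, which is not given $\sigma$, with two operations. Update$(Y_t)$ is called for $t=1,\dots,T$ on adaptively chosen symmetric matrices, with $Y_0=0$, and takes total time $\tilde O(n^2T)$. Sample() takes time $\tilde O(n^2)$, uses fresh randomness and does not change the state.*

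*If $Y_1,\dots,Y_t$ are regular and all earlier updates succeeded, then update $t$ succeeds except with negligible conditional probability. In that case there is a number $b_t\ge0$, determined by the state, such that:*

1. *Update returns $d_t\in\mathbb R^n_{\ge0}$ with $\sum_jd_t(j)=4$ and $X_t(j,j)\le d_t(j)+1/T$.*
2. *Sample returns symmetric matrices $(W,Z)$ with $\|W\|_*,\|Z\|_*\le\Gamma$, where $Z\succeq0$ has rank at most one. For every symmetric $A$ with $\|A\|_2\le1$,*
$$|\mathbb E\,A\circ(W-X_t)|\le b_t,\qquad\mathbb E\,(A\circ(W-X_t))^2\le b_t,\qquad|\mathbb E\,A\circ(Z-X_t)|\le b_t.$$
3. *$\sum_{s\le t}b_s=O(1+H_t)$.*

The matrix $W$ has small variance but may be indefinite, while $Z$ is positive semidefinite but noisy. The dual player uses $W$, through the $\ell_2$-sampling of [3] (lines 6–7). The output is a combination of the $Z$'s, with weights chosen so that their sum follows the sum of the $W$'s (line 8). The weights are defined through the inner product
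$$\langle X,X'\rangle=X\circ X'+\mathrm{Tr}X\cdot\mathrm{Tr}X'.$$

---

**Algorithm 1** EntrywiseSDP

---

1. Let $Y_0\leftarrow0$, $C_0\leftarrow0$, $v_0\leftarrow0$, $d_0\leftarrow(4/n)\mathbf 1_n$.
2. **for** $t=1$ to $T$ **do**
3. &emsp;Let $p_t(i)\propto\exp\big(-\eta\,[v_{t-1}(i)+\sum_{s<t}v_s(i)]\big)$.
4. &emsp;For each $j\le l$, draw $k_{jl}=1+\lceil T(d_{t-1}(j)+d_{t-1}(l))\rceil$ fresh independent indices $i\sim p_t$. Let $G_t(j,l)=G_t(l,j)$ be the average of $A_i(j,l)$ over them.
5. &emsp;$Y_t\leftarrow Y_{t-1}+\eta G_t$, and $d_t\leftarrow\mathrm{Update}(Y_t)$.
6. &emsp;$(W,Z)\leftarrow\mathrm{Sample}()$. Draw $\Gamma^2T$ independent positions, choosing $(j,l)$ with probability $W(j,l)^2/\|W\|^2$.
7. &emsp;For each $i$, let $\tilde v_t(i)$ be the average of $A_i(j,l)\|W\|^2/W(j,l)$ over these positions (zero if $W=0$). Let $v_t(i)\leftarrow\mathrm{clip}(\tilde v_t(i),2)$.
8. &emsp;$(W_t,Z_t)\leftarrow\mathrm{Sample}()$, $\ w_t\leftarrow1+\kappa\langle Z_t,C_{t-1}\rangle$, $\ C_t\leftarrow C_{t-1}+W_t-w_tZ_t$.
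9. **end for**
10. **return** $\bar X=Q/\mathrm{Tr}Q$, where $Q=\sum_tw_tZ_t$.

---

If an operation is undefined or some $w_t$ is negative, the algorithm returns $0$.

**Lemma 3.2.** *Algorithm 1 runs in time $\tilde O((m+n)/\epsilon^2+n^2/\epsilon)$.*

*Proof.* The vector $d_t$ constructed in Section 5 always sums to 4, so line 4 draws at most $2n^2+8nT$ indices. Lines 6–7 take time $\tilde O(n^2+mT)$. The other lines, apart from Update, take time $\tilde O(m+n^2)$. The total is $\tilde O(n^2T+(m+n)T^2)$. $\square$

The matching lower bound is proved in Section 6.

**Theorem 3.3.** *Let $n\ge2$ and $\epsilon\le1/4$. An algorithm that returns an $\epsilon$-approximation to (1) with probability at least $2/3$ on every instance must read $\Omega(\min\{mn^2,\ m/\epsilon^2+n^2/\epsilon\})$ entries in the worst case.*

If $m,n\ge1/\epsilon$, both bounds are $m/\epsilon^2+n^2/\epsilon$ up to poly-logarithmic factors. Otherwise the lower bound is $\Omega(mn^2)$.

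## 4 Analysis

The sampler needs regularity, and regularity depends on the sampler. To avoid circularity we analyze an *ideal run*. It follows Algorithm 1 until the first round in which $Y_t$ is not regular or Update fails. From that round on it uses exact values: $d_t=4\,\mathrm{diag}(X_t)$, $W=Z=X_t$ and $b_t=0$. It does not stop on negative weights.

In the ideal run, properties 1–3 of Lemma 3.1 always hold, apart from the rank of $Z$. Lemmas 4.2–4.4 refer to this run. Write $a_t(i)=A_i\circ X_t\in[-1,1]$.

We start with a standard martingale bound.

**Lemma 4.1.** *Let $x_1,x_2,\dots$ be adapted to a filtration, and let $\mathbb E_s$ denote expectation given the past of $x_s$. Suppose $\lambda>0$ and $\lambda|x_s|\le1/2$. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-\Lambda}$:*
$$\text{(a)}\ \sum_{s\le t}(x_s-\mathbb E_sx_s)\le\lambda\sum_{s\le t}\mathbb E_sx_s^2+\frac\Lambda\lambda,\qquad\text{(b)}\ \sum_{s\le t}(x_s-\mathbb E_sx_s)\le\lambda\sum_{s\le t}x_s^2+\frac\Lambda\lambda.$$

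*Proof.* For $|y|\le1/2$ we have $e^y\le1+y+y^2$ and $e^{y-y^2}\le1+y$. Hence $\exp\sum_{s\le t}(\lambda x_s-\lambda\mathbb E_sx_s-\lambda^2z_s)$ is a supermartingale, both for $z_s=\mathbb E_sx_s^2$ and for $z_s=x_s^2$. By Ville's inequality, a nonnegative supermartingale starting at 1 ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. $\square$

The regret of the dual player is controlled by the movement of the primal player.

**Lemma 4.2.** *Except with negligible probability, for all $t\le T$,*
$$\eta\sum_{s\le t}p_s^\top a_s\le\eta\min_i\sum_{s\le t}a_s(i)+\log m+O(1+\eta H_t).$$

*Proof.* Condition on everything before line 6 of round $s$. Given $W$, the variable $\tilde v_s(i)$ has mean $A_i\circ W$ and variance at most $\|W\|^2/(\Gamma^2T)\le1/T$. Thus $\tilde v_s(i)-a_s(i)$ has mean at most $b_s$ in absolute value, and second moment at most $b_s+1/T$.

Clipping does not increase the distance to $a_s(i)$. It acts only when that distance exceeds 1, so it moves $\tilde v_s(i)$ by at most $(\tilde v_s(i)-a_s(i))^2$. Therefore $\zeta_s=v_s-a_s$ satisfies
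$$|\zeta_s(i)|\le3,\qquad|\mathbb E\zeta_s(i)|\le2b_s+1/T,\qquad\mathbb E\zeta_s(i)^2\le b_s+1/T.$$
Apply Lemma 4.1(a) with $\lambda=1/18$ to $\zeta_s(i)$, to $-p_s^\top\zeta_s$, and to $p_s^\top\zeta_s^2\in[0,9]$. In each case the first two conditional moments are $O(b_s+1/T)$. By property 3, for all $i$ and $t$,
$$\max\Big\{\sum_{s\le t}\zeta_s(i),\ -\sum_{s\le t}p_s^\top\zeta_s,\ \sum_{s\le t}p_s^\top\zeta_s^2\Big\}\le O(\Lambda+H_t).\tag{2}$$

Let $V_t=\sum_{s\le t}v_s$, $u_s=v_s-v_{s-1}$ and $\Psi(V)=\log\sum_ie^{-\eta V(i)}$. By the definition of $p_s$,
$$\Psi(V_s)-\Psi(V_{s-1}+v_{s-1})=\log\sum_ip_s(i)e^{-\eta u_s(i)}\le-\eta p_s^\top u_s+\eta^2p_s^\top u_s^2.$$
Jensen's inequality gives $\Psi(V_{s-1})-\Psi(V_{s-1}+v_{s-1})\ge\eta p_s^\top v_{s-1}$. Subtract and sum over $s$. Since $\Psi(0)=\log m$ and $\Psi(V_t)\ge-\eta\min_iV_t(i)$,
$$\eta\sum_{s\le t}p_s^\top v_s\le\eta\min_iV_t(i)+\log m+\eta^2\sum_{s\le t}p_s^\top u_s^2.\tag{3}$$

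We have $u_1(i)^2\le4$. For $s\ge2$, $|a_s(i)-a_{s-1}(i)|\le\|S_s^2-S_{s-1}^2\|\le2\delta_s$, so
$$u_s(i)^2\le3\big(4\delta_s^2+\zeta_s(i)^2+\zeta_{s-1}(i)^2\big).$$
Each exponent in line 3 changes by at most $6\eta$ per round, so $p_s\le e^{12\eta}p_{s-1}\le2p_{s-1}$. With (2), this gives $\sum_{s\le t}p_s^\top u_s^2=O(\Lambda+H_t)$. Substitute this into (3), and use (2) to replace $v_s$ by $a_s$ on both sides. $\square$

The primal player moves second, so its movement enters with the opposite sign.

**Lemma 4.3.** *Except with negligible probability, for all $t\le T$ we have $\|G_t\|\le\sqrt\Lambda$ and*
$$\lambda_{\max}(Y_t)+\tfrac12H_t\le\eta\sum_{s\le t}p_s^\top a_s+\log n+\Lambda.$$

*Proof.* Condition on everything before line 4 of round $t$, and let $\xi_t=G_t-\sum_ip_t(i)A_i$. The entries of $\xi_t$ on and above the diagonal are independent with mean zero. Hence $\mathbb E\xi_t^2$ is diagonal. Since $k_{jl}\ge TX_{t-1}(j,j)$, with the convention $k_{lj}=k_{jl}$,
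$$\mathbb E\,X_{t-1}\circ\xi_t^2\le\sum_{j,l}\frac{X_{t-1}(j,j)}{k_{jl}}\sum_ip_t(i)A_i(j,l)^2\le\frac1T.\tag{4}$$

The square of an average is at most the average of the squares. So $\|G_t\|^2$ is at most a sum of independent $[0,1]$-valued variables, one for each $j\le l$, with total mean $\sum_ip_t(i)\|A_i\|^2\le1$. As $e^x\le1+2x$ on $[0,1]$, we get $\mathbb Ee^{\|G_t\|^2}\le e^2$. Thus $\|G_t\|\le\sqrt\Lambda$ for all $t$, except with negligible probability. On this event $\|2\eta\xi_t\|_2\le1$.

Let $\Phi_t=\log\mathrm{Tr}\,e^{Y_t}$ and $D_t=X_t\circ(\log X_t-\log X_{t-1})$. Since $\log X_t=Y_t-\Phi_tI$,
$$\Phi_t-\Phi_{t-1}=\eta p_t^\top a_t+\eta\,\xi_t\circ X_t-D_t.\tag{5}$$
We use the Gibbs variational inequality $X_t\circ(M-\log X_t)\le\log\mathrm{Tr}\,e^M$, followed by the Golden–Thompson inequality $\mathrm{Tr}\,e^{M+M'}\le e^M\circ e^{M'}$. They give
$$2\eta\,\xi_t\circ X_t-D_t\le\log\mathrm{Tr}\,e^{\log X_{t-1}+2\eta\xi_t}\le\log\big(X_{t-1}\circ e^{2\eta\xi_t}\big)\le\log\phi_t,\tag{6}$$
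where $\phi_t=X_{t-1}\circ(I+2\eta\xi_t+4\eta^2\xi_t^2)$. The variable $\phi_t$ is always positive, and by (4) its conditional mean is at most $e^{1/T}$. By Ville's inequality, $\sum_{s\le t}\log\phi_s\le1+\Lambda$ for all $t$, except with probability $e^{-\Lambda}$.

Next we check that $D_t\ge\delta_t^2$. Let $x_j$ and $y_l$ be the eigenvalues of $X_t$ and $X_{t-1}$, and let $o_{jl}$ be the squared inner product of the corresponding unit eigenvectors. Then
$$D_t=\sum_{j,l}o_{jl}\,x_j\log\frac{x_j}{y_l}\ge\sum_{j,l}2o_{jl}\big(x_j-\sqrt{x_jy_l}\big)=2-2S_t\circ S_{t-1}=\delta_t^2.$$
Now (5) and (6) give $\Phi_t-\Phi_{t-1}\le\eta p_t^\top a_t-\frac12\delta_t^2+\frac12\log\phi_t$. Sum this, using $\Phi_0=\log n$ and $\Phi_t\ge\lambda_{\max}(Y_t)$. $\square$

Line 8 does not influence the game, so it can be analyzed with the game held fixed.

**Lemma 4.4.** *Condition on all randomness except that of line 8, and suppose $\sum_tb_t=O(\Lambda^2)$. Except with negligible probability, all $w_t$ are nonnegative, and for all $i$,*
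$$|\mathrm{Tr}Q-T|=O(\Lambda^{4.5}),\qquad\Big|A_i\circ Q-\sum_{t\le T}a_t(i)\Big|=O(\Lambda^{4.5}).$$

*Proof.* Under the conditioning, the $X_t$ are fixed and the pairs $(W_t,Z_t)$ are independent. Let $|\cdot|$ be the norm of $\langle\cdot,\cdot\rangle$ on symmetric matrices, so that $|X|\le2\|X\|_*$. We have $\langle U,X\rangle=(U+\mathrm{Tr}(U)I)\circ X$, and $\|U+\mathrm{Tr}(U)I\|_2\le2$ when $|U|\le1$. Property 2 therefore applies to such $\langle U,\cdot\rangle$, with $4b_t$ in place of $b_t$.

Fix $t$ and $U$ with $|U|\le1$. Going backwards in time, define
$$U_t=U,\qquad x_s=\langle U_s,Z_s\rangle,\qquad U_{s-1}=U_s-\kappa x_sZ_s.$$
Line 8 gives $\langle U_s,C_s\rangle=\langle U_{s-1},C_{s-1}\rangle+\langle U_s,W_s-Z_s\rangle$, so
$$\langle U,C_t\rangle=\sum_{s\le t}\langle U_s,W_s-X_s\rangle-\sum_{s\le t}\big(x_s-\langle U_s,X_s\rangle\big).\tag{7}$$
Since $\kappa|Z_s|^2\le1$, we have $|U_{s-1}|^2\le|U_s|^2-\kappa x_s^2$. Hence $|U_s|\le1$ and $\sum_sx_s^2\le1/\kappa$ always hold.

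The matrix $U_s$ depends only on rounds after $s$. We may therefore apply Lemma 4.1, with both signs, in reverse time.

- Part (a) with $\lambda=1/(8\Gamma)$ bounds the absolute value of the first sum in (7) by $O(\sum_sb_s+\Gamma\Lambda)=O(\Gamma\Lambda)$.
- Part (b) with $\lambda=1/(\Gamma\sqrt\Lambda)$, applied to $\pm x_s$, bounds that of the second by $\lambda/\kappa+\Lambda/\lambda+4\sum_sb_s=O(\Gamma\Lambda^{3/2})$.

So for each fixed $U$ and $t$, except with negligible probability,
$$|\langle U,C_t\rangle|=O(\Gamma\Lambda^{3/2}).\tag{8}$$
As $Z_t$ is independent of $C_{t-1}$, we may apply (8) to $C_{t-1}$ in the direction of $Z_t$. This gives $|w_t-1|=O(\kappa\Gamma^2\Lambda^{3/2})=O(\Lambda^{-1/2})$, so $w_t\ge0$.

Finally, $Q-\sum_tX_t=\sum_t(W_t-X_t)-C_T$. Each of the functionals $\mathrm{Tr}X$ and $A_i\circ X$ is bounded by $|X|$, and so has the form $\langle U,X\rangle$ with $|U|\le1$. For each such $U$, part (a) bounds $|\sum_t\langle U,W_t-X_t\rangle|$ by $O(\Gamma\Lambda)$ as above, and (8) bounds $|\langle U,C_T\rangle|$. $\square$

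**Theorem 4.5** (Main Theorem). *With probability at least $9/10$, Algorithm 1 returns an $\epsilon$-approximation to (1) of rank $\tilde O(1/\epsilon)$. Its running time is $\tilde O((m+n)/\epsilon^2+n^2/\epsilon)$.*

*Proof.* Consider the ideal run and add Lemmas 4.2 and 4.3. For large $c$ the term $O(\eta H_t)$ is at most $H_t/4$. So, except with negligible probability, for all $t$,
$$\lambda_{\max}(Y_t)+\tfrac14H_t\le\eta\min_i\sum_{s\le t}a_s(i)+2\Lambda\le\eta\sigma t+2\Lambda.\tag{9}$$
The last step holds because $\frac1t\sum_{s\le t}X_s\in\mathcal K$.

For a bound in the other direction, consider the martingale $\mu_t=\eta\sum_{s\le t}\xi_s\circ X^*$. We have
$$\lambda_{\max}(Y_t)\ge Y_t\circ X^*\ge\eta\sigma t+\mu_t.$$
By (9), $\mu_T\le2\Lambda$ except with negligible probability, and $|\mu_T|\le2nT$ always. Since $\mathbb E\mu_T=0$, it follows that $\mathbb E\max\{-\mu_T,0\}=\mathbb E\max\{\mu_T,0\}\le3\Lambda$. By Doob's maximal inequality, with probability at least $1-3\Lambda/B=1-3/\Lambda$,
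$$\lambda_{\max}(Y_t)\ge\eta\sigma t-B\quad\text{for all }t.\tag{10}$$

By (9), (10) and $\|G_t\|\le\sqrt\Lambda$, every $Y_t$ is regular. The ideal run then switches to exact values only if an update fails, which has negligible probability. Inequalities (9) and (10) at $t=T$ also give
$$H_T=O(\Lambda^2),\qquad\min_i\sum_{t\le T}a_t(i)\ge\sigma T-O(\Lambda^3).$$
By property 3, Lemma 4.4 applies. Thus with probability at least $1-4/\Lambda\ge9/10$, the real and ideal runs coincide, $Q\succeq0$ has rank at most $T$, and
$$|\mathrm{Tr}Q/T-1|\le\epsilon/2,\qquad A_i\circ Q/T\ge\sigma-\epsilon/2\quad\text{for all }i.$$
Here we used $T\ge\Lambda^5/\epsilon$ and the choice of $c$. Since $\|\bar X-Q/T\|_*=|1-\mathrm{Tr}Q/T|\le\epsilon/2$, we conclude that $A_i\circ\bar X\ge\sigma-\epsilon$ for all $i$. The running time is given by Lemma 3.2. $\square$

## 5 Implementing the Sampler

We now prove Lemma 3.1. Throughout, $Y_1,\dots,Y_t$ are regular and earlier updates have succeeded. An update *succeeds* if none of the failure events in its construction occurs.

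Let $h_t$ be the largest power of two dividing $t$, and let $\pi(t)=t-h_t$. Let $\mathrm{path}(t)$ be the set of nonzero numbers among $t,\pi(t),\pi(\pi(t)),\dots$. We use the following facts about binary expansions.

- The set $\mathrm{path}(t)$ has at most $\Lambda$ elements, all in the same *epoch* $[2^k,2^{k+1})$ as $t$.
- A number $s$ belongs to $\mathrm{path}(t)$ exactly when $s\le t<s+h_s$.
- $\sum_{t\le T}h_t=\tilde O(T)$.

The state at time $t$ is built from the stored state at time $\pi(t)$ in time $\tilde O(n^2h_t)$. This gives the claimed total time.

Call an $n\times n$ matrix *accessible* if it and its transpose can be applied to any $n\times r$ matrix, $r\le n$, in time $\tilde O(n^2\sqrt r)$. A stored matrix is accessible, since the product splits into $O(n^2/r^2)$ products of $r\times r$ blocks. The same time bound holds for multiplying an $n\times r$ matrix by an $r\times n$ matrix.

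**Lemma 5.1.** *Given an accessible $M$ and an integer $h\ge1$, a procedure Compress$(M,h)$ computes in time $\tilde O(n^2h)$ a matrix $\hat M=FF'^\top$, whose factors have at most $\min\{n,O(\Lambda^4h^2)\}$ columns. It satisfies $\|\hat M\|\le\|M\|$ and, except with negligible probability, $\|M-\hat M\|_2\le\|M\|/(\Lambda^2h)$.*

*Proof.* We use [21, Corollary 10.9] with target rank and oversampling both equal to $k$, where $4\le k\le n/2$. Let $\Omega$ be an $n\times2k$ standard Gaussian matrix, and let $\Pi$ be the orthogonal projection onto the range of $M\Omega$. The corollary states that, except with probability $O(e^{-k})$,
$$\|M-\Pi M\|_2=O\big(s_{k+1}(M)+\|M\|/\sqrt k\big),$$
where $s_{k+1}(M)\le\|M\|/\sqrt k$ is the $(k+1)$st singular value.

Take $k=\Theta(\Lambda^4h^2)$ and $\hat M=\Pi M$. Let $F$ be a maximal independent set of columns of $M\Omega$, found from its Gram matrix, and let $F'=M^\top F(F^\top F)^{-1}$. This takes time $\tilde O(n^2\sqrt k)$. If $2k>n$, take instead $F=I$ and $F'=M^\top$, in time $\tilde O(n^{5/2})\le\tilde O(n^2\sqrt k)$. $\square$

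The next lemma is where regularity is used. The top eigenvalue of $Y_t$ grows almost linearly, so a rescaled resolvent can be maintained by low-rank corrections.

**Lemma 5.2.** *In time $\tilde O(n^2h_t)$ one can construct an accessible matrix $\tilde E_t$ such that, except with negligible probability, $\tilde S_t=\tilde E_t/\|\tilde E_t\|$ satisfies $\|\tilde S_t-S_t\|\le1/T$.*

*Proof.* **The shift.** At the first time $t_0$ of an epoch, compute $\hat\lambda$ within 1 of $\lambda_{\max}(Y_{t_0})$. On a positive semidefinite matrix, the power method with a random start reaches relative error $\beta$ in $O(\Lambda/\beta)$ iterations, except with negligible probability [22]. Since $0\preceq Y_{t_0}+t_0I\preceq2t_0I$, this costs $\tilde O(n^2t_0)=\tilde O(n^2h_{t_0})$.

Let $\alpha=\max\{\hat\lambda,0\}/t_0$. As $\sigma\ge0$, we have $|\alpha-\eta\sigma|\,t_0\le2B$. Throughout the epoch put $\theta_t=\alpha t+6B$. By regularity,
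$$B\le\theta_t-\lambda_{\max}(Y_t)\le11B.\tag{11}$$

**The resolvent.** Let $N_t=Y_t/\theta_t$ and $N_0=0$. If $\pi=\pi(t)>0$, then $\|Y_\pi\|\le\pi$ and $\theta_\pi\ge\alpha\pi$ give
$$\|N_t-N_\pi\|\le\frac{h_t}{\theta_t}+\frac{\pi\,\alpha h_t}{\theta_t\theta_\pi}\le\frac{2h_t}{\theta_t}.$$
The same bound is immediate if $\pi(t)=0$. Store $\hat N_0=0$ and
$$\hat N_t=\hat N_{\pi(t)}+\mathrm{Compress}(N_t-N_{\pi(t)},h_t).$$
For $s\in\mathrm{path}(t)$ we have $\theta_s\ge\theta_t/2$, so
$$\|N_t-\hat N_t\|_2\le\sum_{s\in\mathrm{path}(t)}\frac2{\Lambda^2\theta_s}\le\frac B{4\theta_t}.$$
By (11), $I-N_t\succeq(B/\theta_t)I$. Hence $P_t=(I-\hat N_t)^{-1}$ exists, $\|P_t\|_2\le4\theta_t/(3B)$, and $\|P_t(N_t-\hat N_t)\|_2\le1/3$. With $P=P_{\pi(t)}$ and the factors $F,F'$ returned by Compress, the Woodbury identity
$$P_t=P+PF(I-F'^\top PF)^{-1}F'^\top P$$
computes $P_t$ in time $\tilde O(n^2h_t)$. Now
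$$J:=(\theta_tI-Y_t)^{-1}=\theta_t^{-1}\sum_{k\ge0}\big(P_t(N_t-\hat N_t)\big)^kP_t.$$
Put $\ell=30B$. The first $O(\ell^2)$ terms form an accessible matrix $\tilde J$ with $\|\tilde J-J\|_2\le e^{-\ell^2}$.

**The exponential.** The spectrum of $J$ lies in $(0,1]$, and $E_t=e^{(Y_t-\theta_tI)/2}$ is the function $e^{-1/(2z)}$ evaluated at $J$. Define
$$q(y)=\sum_{0\le k<\ell^2}y^k,\qquad f(y)=\sum_{0\le k<3\ell^2}\frac{(-q(y)/2)^k}{k!}.$$
For $1/\ell\le z\le1$ we have $0\le1/z-q(1-z)\le\ell e^{-\ell}$. For $0<z<1/\ell$, both $1/z$ and $q(1-z)$ are at least $\ell/2$. Since $0\le q\le\ell^2$ on $[0,1]$, the Taylor remainder gives $|f-e^{-q/2}|\le(e/6)^{3\ell^2}$ there. Altogether,
$$|f(1-z)-e^{-1/(2z)}|=O(e^{-\ell/4})\quad\text{on }(0,1].$$

Let $\tilde E_t=f(I-\tilde J)$. It is accessible, because $f$ has degree at most $3\ell^4$. The absolute values of the coefficients of $f$ sum to at most $e^{\ell^2/2}$, and $\|I-J\|_2\le1$. Therefore $\|\tilde E_t-f(I-J)\|_2=O(\ell^4e^{-\ell^2/2})$, and $\|\tilde E_t-E_t\|=O(\sqrt n\,e^{-\ell/4})$.

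By (11), $\|E_t\|\ge e^{-11B/2}$. As $S_t=E_t/\|E_t\|$, we obtain $\|\tilde S_t-S_t\|=O(\sqrt n\,e^{-2B})\le1/T$. $\square$

*Proof of Lemma 3.1.* **Diagonal and scale.** Set $\tilde S_0=R_0=L_0=I/\sqrt n$. In round $t$, write $\pi=\pi(t)$ and construct $\tilde E_t$. Then draw an $n\times k$ matrix $\Omega$ with independent $N(0,1/k)$ entries, where $k=\Theta(\Lambda^3)$. By the $\chi^2$ tail bound, except with negligible probability, multiplication by $\Omega$ preserves the length of every row of $\tilde S_t$, $\tilde S_\pi$ and $\tilde S_t-\tilde S_\pi$ within a factor $e^{\pm1/(4\Lambda)}$. Define
$$d_t(j)=\frac{4\|e_j^\top\tilde E_t\Omega\|^2}{\|\tilde E_t\Omega\|^2},\qquad R_t=\frac{\|R_\pi\Omega\|}{\|\tilde E_t\Omega\|}\,\tilde E_t.$$
Then $X_t(j,j)=\|e_j^\top S_t\|^2\le2\|e_j^\top\tilde S_t\|^2+2/T^2\le d_t(j)+1/T$, which is property 1.

The accessible matrix $R_t$ equals $\gamma_t\tilde S_t$, where $\gamma_t/\gamma_\pi=\|\tilde S_\pi\Omega\|/\|\tilde S_t\Omega\|$. This ratio is within a factor $e^{\pm1/(2\Lambda)}$ of 1. Multiplying along the path gives $\gamma_t\in[1/2,2]$. Also
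$$|\gamma_t/\gamma_\pi-1|\le\frac{\|(\tilde S_t-\tilde S_\pi)\Omega\|}{\|\tilde S_t\Omega\|}\le2\|\tilde S_t-\tilde S_\pi\|,$$
so $\|R_t-R_\pi\|\le6\|\tilde S_t-\tilde S_\pi\|$.

**A stored approximation.** Store
$$L_t=L_\pi+\mathrm{Compress}(R_t-R_\pi,h_t).$$
Store also $L_tL_t^\top$, which is obtained from $L_\pi L_\pi^\top$ and the factors of the correction in time $\tilde O(n^2h_t)$. Each correction has norm at most 4, so $\|L_t\|\le5\Lambda$.

Let $\Delta_t=\|R_t-L_t\|_2$ and $\tilde\delta_u=\|\tilde S_u-\tilde S_{u-1}\|\le\delta_u+2/T$. Summing the errors of Compress along the path, and applying Cauchy–Schwarz twice, gives
$$\Delta_t^2\le\Big(\sum_{s\in\mathrm{path}(t)}\frac6{\Lambda^2h_s}\sum_{\pi(s)<u\le s}\tilde\delta_u\Big)^2\le\frac{36}{\Lambda^3}\sum_{s\in\mathrm{path}(t)}\frac1{h_s}\sum_{\pi(s)<u\le s}\tilde\delta_u^2.$$
Each $s$ lies on at most $h_s$ paths. Each $u$ lies in at most $\Lambda$ intervals $(\pi(s),s]$, one for each value of $h_s$. Hence
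$$\Lambda^2\sum_{s\le t}\Delta_s^2\le36\sum_{u\le t}\tilde\delta_u^2=O(1+H_t).\tag{12}$$

**Sampling.** We drop the index $t$. Draw independent uniform vectors $g,g'\in\{\pm1\}^n$, and let
$$K(g)=LL^\top+(Rg)(Rg)^\top-(Lg)(Lg)^\top,\qquad\tau=\max\{\mathrm{Tr}K(g'),\,1/8\}.$$
Return $W=K(g)/\tau$ and $Z=(Rg)(Rg)^\top/\tau$, unless $\|Rg\|^2+\|Lg\|^2>60\Lambda^3$, in which case return $W=Z=0$. This takes time $\tilde O(n^2)$. Both trace norms are at most $8(25\Lambda^2+60\Lambda^3)\le\Gamma$.

By Hoeffding's inequality for each coordinate of $Rg$ and $Lg$, the truncation has probability at most $4ne^{-\Lambda}$. Without it the trace norms are $O(n\Lambda^2)$. It therefore changes the moments in property 2 by $O(1/T)$, and we ignore it from now on.

Let $\tilde X=\tilde S\tilde S^\top$. Then $\mathrm{Tr}\tilde X=1$, $\|\tilde X-X\|_*\le2/T$, and $\mathbb EK(g)=RR^\top=\gamma^2\tilde X$. For symmetric $M$, the variance of $g^\top Mg$ is at most $2\|M\|^2$. So for symmetric $A$ with $\|A\|_2\le1$,
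$$\mathrm{Var}(A\circ K(g))\le2\|R^\top AR-L^\top AL\|^2\le2\Delta^2(\|R\|+\|L\|)^2\le\nu,\qquad\nu:=100\Lambda^2\Delta^2.$$

Taking $A=I$ shows that $x=\mathrm{Tr}K(g')/\gamma^2-1$ has mean zero and $\mathbb Ex^2\le16\nu$. The ratio $\rho=\gamma^2/\tau$ lies in $(0,32]$, and equals $1/(1+x)$ when $|x|\le1/2$. Thus $|\rho-1|=O(|x|)$ and $|\rho-1+x|=O(x^2)$ for all $x$. It follows that $|\mathbb E\rho-1|$ and $\mathbb E(\rho-1)^2$ are both $O(\nu)$.

By independence of $g$ and $g'$, we have $\mathbb EW=\mathbb EZ=(\mathbb E\rho)\tilde X$. Moreover,
$$A\circ(W-\tilde X)=\rho\,A\circ\big(K(g)/\gamma^2-\tilde X\big)+(\rho-1)\,A\circ\tilde X$$
has second moment $O(\nu)$. This proves property 2 with $b_t=O(\Lambda^2\Delta_t^2+1/T)$. Property 3 follows from (12). $\square$

## 6 Lower Bound

As in [2, 3], we hide one entry in each constraint. Lower bounds over the spectrahedron also appear in [4]. We give a full proof for formulation (1), in which the algorithm need only return a solution and not its value.

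*Proof of Theorem 3.3.* Take $k\le m$ and $2\le q\le n$. An algorithm for $m$ constraints also solves instances with $k$ constraints, by repeating one of them. For $i\in[k]$, choose a pair $j_i<l_i\le q$ independently and uniformly among the $N=\binom q2$ possibilities, and let
$$A_i=(e_{j_i}e_{l_i}^\top+e_{l_i}e_{j_i}^\top)/\sqrt2.$$
The matrix equal to $1/q$ on the leading $q\times q$ block and zero elsewhere shows that $\sigma\ge\sqrt2/q$. The matrix $\frac1{2k}\sum_i(e_{j_i}+e_{l_i})(e_{j_i}+e_{l_i})^\top$ shows that $\sigma\ge1/(\sqrt2k)$. Hence $\sigma>2\epsilon$ for both choices
$$(k,q)=\big(m,\ \min\{n,\lfloor1/(2\epsilon)\rfloor\}\big)\qquad\text{and}\qquad(k,q)=\big(\min\{m,\lfloor1/(4\epsilon)\rfloor\},\ n\big).$$

Fix such an instance and an index $i$. Every $\epsilon$-approximation has $A_i\circ X>\epsilon$. If $A_i$ is replaced by $-A_i$, the optimum is still nonnegative, so every $\epsilon$-approximation of the new instance has $A_i\circ X\le\epsilon$. Run the algorithm on the two instances with the same coins. With probability at least $1/3$ both runs succeed, and then their outputs differ. So the algorithm reads a nonzero entry of $A_i$ with probability at least $1/3$.

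Now fix the coins and the other constraints, and let $(j_i,l_i)$ be random. Until it finds a nonzero entry of $A_i$, the algorithm reads a fixed sequence of positions. It therefore finds one within its first $\lfloor N/6\rfloor$ reads of $A_i$ with probability at most $1/6$. Consequently it makes more than $N/6$ reads of $A_i$ with overall probability at least $1/6$.

Summing over $i$, the expected number of reads is at least $kN/36$. The two choices of $(k,q)$ give $\Omega(\min\{mn^2,m/\epsilon^2\})$ and $\Omega(\min\{mn^2,n^2/\epsilon\})$, which together prove the theorem. $\square$

## 7 Conclusions

For $m,n\ge1/\epsilon$, the time needed to approximate (1) is $\tilde\Theta(m/\epsilon^2+n^2/\epsilon)$. Outside this range no sublinear algorithm exists. Our running time relies on a matrix multiplication exponent of at most $5/2$ and has large poly-logarithmic factors. The bound on the number of reads does not rely on fast multiplication. We leave open whether the same running time is possible without it.

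## References

[1] D. Garber and E. Hazan. Approximating semidefinite programs in sublinear time. *NIPS*, 2011.

[2] D. Garber and E. Hazan. Almost optimal sublinear time algorithm for semidefinite programming. arXiv:1208.5211, 2012.

[3] K. L. Clarkson, E. Hazan and D. P. Woodruff. Sublinear optimization for machine learning. *FOCS*, 2010.

[4] D. Garber and E. Hazan. Sublinear time algorithms for approximate semidefinite programming. *Mathematical Programming*, 158:329–361, 2016.

[5] D. Garber and E. Hazan. Fast and simple PCA via convex optimization. arXiv:1509.05647, 2015.

[6] Y. Carmon, J. C. Duchi, A. Sidford and K. Tian. A rank-1 sketch for matrix multiplicative weights. *COLT*, 2019.

[7] F. G. S. L. Brandão, A. M. Dalzell, A. Gilyén and F. Vasconcelos. Solving sparse SDPs in sublinear time: a classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302, 2026.

[8] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang and C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. *STOC*, 2020.

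[9] M. Baes, M. Bürgisser and A. Nemirovski. A randomized mirror-prox method for solving structured large-scale matrix saddle-point problems. *SIAM J. Optim.*, 23, 2013.

[10] Y. Carmon, Y. Jin, A. Sidford and K. Tian. Coordinate methods for matrix games. *FOCS*, 2020.

[11] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NIPS*, 2013.

[12] J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. *NeurIPS*, 2018.

[13] I. Anagnostides, I. Panageas, G. Farina and T. Sandholm. On last-iterate convergence beyond zero-sum games. *ICML*, 2022.

[14] R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.

[15] D. P. Woodruff, F. Zhang and Q. Zhang. Optimal query complexities for dynamic trace estimation. *NeurIPS*, 2022.

[16] M. B. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. *STOC*, 2019.

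[17] L. Orecchia, S. Sachdeva and N. K. Vishnoi. Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for balanced separator. *STOC*, 2012.

[18] R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

[19] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*, 9:251–280, 1990.

[20] O. H. Ibarra, S. Moran and R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. *J. Algorithms*, 3:45–56, 1982.

[21] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53:217–288, 2011.

[22] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13:1094–1122, 1992.
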